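\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Int}{\operatorname{Int}}

\title{\LARGE \bf Monotone Composition of CLF--CBF Pairs: An Exact Existence Criterion and Its Decidability for Polynomial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a given control Lyapunov function (CLF) $V$ and control barrier function (CBF) $h$ can be composed into a control Lyapunov--barrier function (CLBF) $W=F(V,h)$ with $F$ monotone. Monotonicity means $F_v>0$ and $F_s\le0$ at all values that $(V,h)$ takes in the interior of the safe set away from the origin. The safe set may be unbounded, the input may be confined to a closed convex set, and the pair may be incompatible. We prove that $F$ exists if and only if the inadmissible weights of the pair can be split into a lower and an upper part so that no path of an associated planar cone field leaves the equilibrium or escapes toward the safety boundary or infinity. For polynomial data with rational coefficients, an algorithm decides this condition and, when it holds, produces a convergent series for $F$. Compatible pairs always admit an explicit $F$. An example exhibits a sharp existence threshold, at which a monotone $F$ exists but cannot be semialgebraic.
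\end{abstract}

\section{Introduction}

A safely stabilizing feedback must bring the state to an equilibrium without leaving a given set. The two requirements are usually certified by a control Lyapunov function (CLF) and a control barrier function (CBF), whose inequalities are imposed through a quadratic program \cite{ames} or a universal formula \cite{ong}. Both can be imposed only where the pair is compatible, that is, where one input satisfies the two inequalities.

A \textit{control Lyapunov--barrier function} (CLBF) certifies both requirements through one inequality; see \cite{romdlony} and the restrictions identified in \cite{braun}. Converse theorems obtain such functions from safe stabilizability or from strictly compatible pairs \cite{meng,mestres,quartz}, but the resulting function need not be expressible through the given pair. Liu and Fitzsimmons \cite{liu} patch a given CLF and CBF explicitly when the safe set is compact and the pair is strictly compatible on its boundary. Related constructions unite two CLFs that share a control \cite{andrieu,grammatico}, or a quadratic CLF and linear constraints \cite{blanchini}.

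The closest work is that of Wang and Krsti\'c \cite{wk}, who study $W=F(V,h)$ with $F_v>0$ and $F_s\le0$. They show that the decrease condition depends only on the weight $\kappa=-F_s/F_v$. Their main theorem \cite[Thm.~1]{wk} recovers $F$ from a given admissible $C^1$ weight whose characteristics reach a reference line. It yields a CLBF provided that the resulting $W$ is positive definite and proper. They also give a sufficient condition based on compatibility, and an obstruction to properness for an individual weight. These results leave open which pairs $(V,h)$ admit a suitable $F$ at all.

In this paper, we answer that question for functions $F$ that are monotone away from the single point $(0,h(0))$. Theorem~\ref{thm:main} gives a necessary and sufficient condition, stated in the $(v,s)$-plane in terms of the inadmissible weights of the pair. No weight has to be supplied, no hypothesis on characteristics is needed, and positive definiteness and properness are conclusions. Theorem~\ref{thm:decide} shows that the condition is decidable for polynomial data with rational coefficients, although $F$ ranges over an infinite-dimensional class and may have to be transcendental. It also gives an effective construction of $F$. Proposition~\ref{prop:compatible} removes the three additional hypotheses in the construction for compatible pairs \cite[Prop.~2]{wk}. Two examples settle existence completely for families that include incompatible pairs.

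The weight and its characteristics are taken from \cite{wk}. The duality between paths of a cone field and functions decreasing along them is classical; see \cite{sullivan,bernard}. We use it through the converse Lyapunov theorem of \cite{cai}. The decision procedure reduces the path condition to a problem about Hardy fields that is decidable by \cite{adhbook,adh}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\textit{Notation}: Let $\HH:=\R\times(0,\infty)$ and $\QQ:=(0,\infty)^2$. Points of $\HH$ are written $p=(v,s)$, and tangent vectors $w=(w_v,w_s)$. We set $r_+:=\max\{r,0\}$ and $1/\infty:=0$. The convex hull is denoted by $\operatorname{co}$.

We study the system
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U,
\end{equation}
with $f,g$ locally Lipschitz, $f(0)=0$, and $U\subseteq\R^m$ nonempty, closed, and convex. For a $C^1$ function $\phi$, write $\dot\phi(x,u):=L_f\phi(x)+L_g\phi(x)u$. Given $h\in C^1(\R^n)$ with $h(0)>0$, let $\C:=\{h\ge0\}$ and $\Int(\C):=\{h>0\}$.

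\begin{definition}[CLF and CBF]\label{def:pair}
A function $V$, of class $C^1$ near $\C$, is a \textit{CLF} if it is positive definite on $\C$, the sets $\{x\in\C:V(x)\le c\}$ are compact, and every $x\in\Int(\C)\setminus\{0\}$ admits $u\in U$ with $\dot V(x,u)<0$. The function $h$ is a \textit{CBF} if every $x$ with $h(x)=0$ admits $u\in U$ with $\dot h(x,u)>0$.
\end{definition}

\begin{definition}[CLBF]
A $C^1$ function $W$ on $\Int(\C)$ is a \textit{CLBF} if it is positive definite, it is proper (its sublevel sets are compact subsets of $\Int(\C)$), and every $x\in\Int(\C)\setminus\{0\}$ admits $u\in U$ with $\dot W(x,u)<0$.
\end{definition}

For $U=\R^m$, this is the CLBF notion of \cite{wk}, and every pair considered there satisfies Definition~\ref{def:pair}. Throughout, $V$ is a CLF and $h$ is a CBF. Let
\begin{gather*}
\RR:=\{(V(x),h(x)):x\in\Int(\C)\},\quad p_0:=(0,h(0)),\\
\RR_*:=\RR\setminus\{p_0\},\qquad \rho(v,s):=v+v/s .
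\end{gather*}
The function $\rho(V,h)$ is positive definite and proper on $\Int(\C)$, because $V$ has compact sublevel sets in $\C$ and is positive where $h=0$. Hence the sets $\RR\cap\{\rho\le c\}$ are compact and shrink to $p_0$ as $c\to0$. In particular, $\RR$ is closed in $\HH$ and $\RR_*=\RR\cap\QQ$ is closed in $\QQ$. For continuous $F$, the function $F(V,h)$ is positive definite and proper exactly when
\begin{equation}\label{eq:pd}
\begin{gathered}
F(p_0)=0,\qquad F>0\ \text{on }\RR_*,\\
F(p)\to\infty\ \text{as }\rho(p)\to\infty,\ p\in\RR .
\end{gathered}
\end{equation}

\begin{definition}[Monotone Composition]
A function $F$, of class $C^1$ on an open set containing $\RR$, is a \textit{monotone composition} if $F(V,h)$ is a CLBF and
\begin{equation}\label{eq:mono}
F_v>0,\qquad F_s\le0\qquad\text{on }\RR_* .
\end{equation}
\end{definition}

In \cite{wk}, \eqref{eq:mono} is also imposed at $p_0$, where the decrease condition is void. Our class contains that one, so every nonexistence statement below applies to it. We return to this point after Theorem~\ref{thm:main}.

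\textit{Problem Statement}: Determine from $(f,g,U,V,h)$ whether a monotone composition exists, and construct one when it does.

\section{Splittings and Descent Paths}

\subsection{The Inadmissible Weights}

A number $k\ge0$ \textit{fails at} $x\in\Int(\C)\setminus\{0\}$ if
\begin{equation}\label{eq:fail}
\dot V(x,u)-k\dot h(x,u)\ge0\qquad\forall u\in U .
\end{equation}
Let $\B$ be the set of $(p,k)\in\RR_*\times[0,\infty)$ such that $k$ fails at some $x$ with $(V(x),h(x))=p$. For $U=\R^m$, its fibers are the complements of the admissible sets of \cite{wk}. The set $\B$ is closed in $\RR_*\times[0,\infty)$. Indeed, the states associated with a convergent sequence in $\B$ lie in a compact subset of $\Int(\C)\setminus\{0\}$, and \eqref{eq:fail} passes to limits.

A weight $\kappa:\RR_*\to[0,\infty)$ is \textit{admissible} if its graph avoids $\B$. If \eqref{eq:mono} holds and $\kappa_F:=-F_s/F_v$, then $\dot W=F_v(\dot V-\kappa_F\dot h)$. Thus, as in \cite[Lem.~1]{wk}, such an $F$ is a monotone composition if and only if \eqref{eq:pd} holds and $\kappa_F$ is admissible.

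A continuous admissible weight passes above some parts of $\B$ and below the others. The next definition records only this information.

\begin{definition}[Splitting]
A \textit{splitting} is a decomposition $\B=\B_-\cup\B_+$ into closed subsets such that
\begin{align*}
a(p)&:=\sup\bigl(\{0\}\cup\{k:(p,k)\in\B_-\}\bigr),\\
b(p)&:=\inf\bigl(\{\infty\}\cup\{k:(p,k)\in\B_+\}\bigr)
\end{align*}
satisfy $a<b$ on $\RR_*$, with $a$ locally bounded on $\RR_*$.
\end{definition}

For any splitting, $a$ is upper semicontinuous and $b$ is lower semicontinuous. A continuous admissible weight $\kappa$ \textit{induces} the splitting in which $\B_-$ and $\B_+$ are the parts of $\B$ below and above its graph. These parts are closed, and $a\le\kappa<b$. Conversely, given a splitting, every continuous $\kappa$ with $a<\kappa<b$ is admissible and induces it. Each connected component of $\B$ lies entirely in $\B_-$ or in $\B_+$. Hence there are at most $2^N$ splittings if $\B$ has $N$ components.

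\subsection{Obstructing Paths}

Fix a splitting. For $p\in\RR_*$, define the closed convex cone
\begin{equation}\label{eq:cone}
K(p):=\{w:\ w_v\le kw_s\ \ \forall k\in(a(p),b(p))\}.
\end{equation}
The graph of $K$ is closed in $\RR_*\times\R^2$, because $a(p)<k<b(p)$ persists near $p$. An affine function that is nonpositive on an open interval is negative there unless it vanishes identically. Therefore
\begin{equation}\label{eq:strict}
w_v-kw_s<0\quad\text{if } w\in K(p)\setminus\{0\},\ a(p)<k<b(p).
\end{equation}
In particular, $K(p)\setminus\{0\}$ is convex. It contains $(0,1)$, $(a,1)$, $(-1,0)$, and $(-1,-1/b)$. Testing with the last three vectors in one direction, and using \eqref{eq:strict} in the other, gives at each $p\in\RR_*$
\begin{equation}\label{eq:dual}
\begin{gathered}
\nabla F\cdot w<0\quad\forall w\in K(p)\setminus\{0\}\\
\iff\quad F_v>0\ \text{ and }\ a<\kappa_F<b .
\end{gathered}
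\end{equation}

\begin{definition}[Descent and Obstructing Paths]
A \textit{descent path} is a locally Lipschitz map $\gamma$ from a nondegenerate interval to $\RR_*$ such that $\gamma'\in K(\gamma)\setminus\{0\}$ almost everywhere. It is \textit{obstructing} if $\gamma\to p_0$ at its initial end or $\rho(\gamma)\to\infty$ at its terminal end.
\end{definition}

We first obtain a function that decreases along all descent paths. We use the characteristics of \cite{wk}, but label them on the hyperbola $vs=1$. Every characteristic of a smooth positive weight on $\QQ$ reaches this curve.

\begin{lemma}[Global Characteristics]\label{lem:L}
There is $L\in C^\infty(\QQ)$ such that $\nabla L(p)\cdot w<0$ for all $p\in\RR_*$ and $w\in K(p)\setminus\{0\}$.
\end{lemma}

\begin{proof}
Set $a=0$ and $b=\infty$ on $\QQ\setminus\RR_*$. This preserves semicontinuity, so near each point of $\QQ$ some constant lies strictly between $a$ and $b$. A partition of unity gives $\kappa\in C^\infty(\QQ)$ with $a<\kappa<b$.

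In the coordinates $t=\ln(vs)$ and $y=\ln(v/s)$, which map $\QQ$ onto $\R^2$, the characteristic equation $dv/ds=\kappa$ becomes
\begin{equation}
\frac{dy}{dt}=\frac{\kappa s-v}{\kappa s+v}\in(-1,1).
\end{equation}
Its solutions exist for all $t\in\R$. Let $L(p)$ be the value at $t=0$ of the solution through $p$. Then $L$ is smooth, $L_s=-\kappa L_v$, and the variational equation gives $\partial L/\partial y>0$. Since
\[
2\,\partial L/\partial y=vL_v-sL_s=(v+\kappa s)L_v,
\]
we have $L_v>0$. The claim follows from \eqref{eq:dual}.
\end{proof}

\begin{lemma}[Ends of Descent Paths]\label{lem:ends}
A descent path never returns to a point it has visited. At each of its ends, either it converges to a point of $\RR_*$, or it converges to $p_0$, or $\rho\to\infty$ along it.
\end{lemma}

\begin{proof}
The first claim holds because $L\circ\gamma$ is strictly decreasing. Let $S\subset\RR_*$ be compact. Since $K$ has closed graph, there is $c>0$ with $\nabla L(p)\cdot w\le-c|w|$ for $p\in S$ and $w\in K(p)$. The total length of $\gamma$ within $S$ is therefore at most $(\max_SL-\min_SL)/c$.

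Suppose that $\gamma$ has a cluster point $q\in\RR_*$ at one end. Then it converges to $q$, since otherwise it would cross a small annulus around $q$ infinitely often. If there is no such cluster point, then $|\ln\rho(\gamma)|\to\infty$. By continuity, $\rho(\gamma)\to0$ or $\rho(\gamma)\to\infty$.
\end{proof}

\section{Existence and Construction of CLBFs}

\subsection{The Exact Criterion}

We use the following special case, without jumps, of the converse theorem for pre-asymptotic stability \cite{cai}; see also \cite[Ch.~7]{gst}.

\textit{Converse Lyapunov theorem}: Let $S\subseteq\R^d$ be closed and $p_0\in S$. Let $G:S\rightrightarrows\R^d$ be locally bounded, with closed graph and nonempty convex values. Consider $p'\in G(p)$, $p\in S$, whose maximal solutions need not exist for all time. Suppose that $p_0$ is Lyapunov stable, all solutions are bounded in forward time, and all solutions defined on $[0,\infty)$ converge to $p_0$. Then there is a smooth $F:\R^d\to[0,\infty)$ that is proper on $S$, vanishes on $S$ exactly at $p_0$, and satisfies $\nabla F(p)\cdot w\le-F(p)$ for $p\in S$ and $w\in G(p)$.

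\begin{theorem}[Exact Existence Criterion]\label{thm:main}
Let $V$ be a CLF and $h$ a CBF. For each splitting, the following statements are equivalent.
\begin{enumerate}
\item There is a monotone composition whose weight induces the splitting.
\item The splitting has no obstructing path.
\item There is a nonnegative monotone composition $F\in C^\infty(\HH)$ with $a<\kappa_F<b$ on $\RR_*$.
\end{enumerate}
Consequently, a monotone composition exists if and only if some splitting has no obstructing path.
\end{theorem}

\begin{proof}
Statement 3) implies 1). The final assertion follows from the equivalence, because the weight of any monotone composition induces a splitting.

Assume 1). Then $a\le\kappa_F<b$, so $\nabla F\cdot w\le0$ on $K(p)$, and $F$ is nonincreasing along descent paths. By \eqref{eq:pd}, $F$ is positive along such a path. It can therefore neither tend to $0$ at the initial end nor tend to $\infty$ at the terminal end. By \eqref{eq:pd} again, 2) holds.

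Assume 2). For $p\in\RR_*$, let
\[
G_0(p):=\operatorname{co}\bigl(([0,a]\times\{1\})\cup(\{-1\}\times[-1/b,0])\bigr).
\]
Then $G_0(p)\subset K(p)\setminus\{0\}$. The functions $a$ and $1/b$ are finite and upper semicontinuous, so $G_0$ is locally bounded with closed graph. Choose a continuous $\lambda:\RR_*\to(0,\infty)$ such that $\lambda(p)|w|\le v$ for $w\in G_0(p)$. Set $G:=\lambda G_0$ on $\RR_*$ and $G(p_0):=\{0\}$. On $\RR$, the map $G$ is locally bounded, with closed graph and nonempty convex values. Consider
\begin{equation}\label{eq:inclusion}
p'\in G(p),\qquad p\in\RR .
\end{equation}
Solutions satisfy $|v'|\le v$. Each solution is thus either constant at $p_0$ or a descent path. Moreover,
\begin{itemize}
\item[($*$)] no solution converges to a point $q\in\RR_*$ as $\tau\to\infty$ or as $\tau\to-\infty$.
\end{itemize}
Indeed, near $q$ the derivative of $L$ along solutions is bounded above by a negative constant.

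By 2) and Lemma~\ref{lem:ends}, every solution converges to a point of $\RR$ at its terminal end. It therefore stays in a compact subset of $\RR$ in forward time. By ($*$), the limit is $p_0$ if the solution is defined on $[0,\infty)$.

Suppose that $p_0$ is not stable. The sets $\RR\cap\{v\le\varepsilon\}$ are compact for small $\varepsilon$ and shrink to $p_0$. Hence, for some small $\varepsilon>0$, there are solutions with initial values $v_j\to0$ that reach $v=\varepsilon$. Shift time so that they first do so at $\tau=0$. They are then defined on $[-T_j,0]$ with $T_j\ge\ln(\varepsilon/v_j)\to\infty$. On these intervals they lie in one compact set and are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and the convergence theorem for convex inclusions \cite[Ch.~1]{aubin}, a subsequence converges locally uniformly to a solution on $(-\infty,0]$ with
\[
\varepsilon e^{\tau}\le v(\tau)\le\varepsilon .
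\]
This is a descent path along which $\rho$ is bounded. By ($*$) and Lemma~\ref{lem:ends}, it tends to $p_0$ as $\tau\to-\infty$, contradicting 2).

The coordinates $(v,\ln s)$ map $\HH$ onto $\R^2$ and $\RR$ onto a closed set. In these coordinates, the converse Lyapunov theorem applies to \eqref{eq:inclusion}. It gives a nonnegative $F\in C^\infty(\HH)$ that satisfies \eqref{eq:pd} and $\nabla F(p)\cdot w<0$ for $p\in\RR_*$ and $w\in G_0(p)$. Taking $w=(-1,0)$, $(a,1)$, and $(-1,-1/b)$ yields $F_v>0$, $\kappa_F>a\ge0$, and $\kappa_F<b$, respectively. Thus \eqref{eq:mono} holds and $\kappa_F$ is admissible, which proves 3).
\end{proof}

Whenever \cite[Thm.~1]{wk} produces a CLBF, its weight induces a splitting with no obstructing path. Conversely, any continuous admissible weight that induces such a splitting can be replaced by a smooth weight between the same bounds $a,b$ that produces a CLBF. This includes weights that are themselves excluded by the integrability obstruction \cite[Prop.~1]{wk}.

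The function in 3) has a minimum at $p_0$, so $\nabla F(p_0)=0$. If $a=0$ on $\RR_*\cap\{v\le\varepsilon\}$ for some $\varepsilon>0$, then \eqref{eq:mono} can be obtained at $p_0$ too. It suffices to add a smooth nondecreasing function of $v$ that has value $0$ and slope $1$ at $v=0$ and is constant for $v\ge\varepsilon$. The new weight still lies in $(a,b)$. Without this assumption on $a$, we do not claim that $F_v(p_0)>0$ can be achieved.

\subsection{Decision and Construction for Polynomial Data}

The condition in Theorem~\ref{thm:main} quantifies over paths, so real quantifier elimination does not decide it directly. We show that for semialgebraic data it suffices to consider nonoscillating paths. We use cell decomposition, effective quantifier elimination, and the computability of connected components of semialgebraic sets \cite{bpr,dries}.

A \textit{Hardy field} is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. Each of its elements has an eventually constant sign. The germs of semialgebraic functions form such a field. We need the following result of Aschenbrenner, van den Dries, and van der Hoeven \cite[Cor.~3]{adh}, which builds on \cite{adhbook}.

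\textit{Decidability in Hardy fields}: There is an algorithm that decides whether a finite system of polynomial equations and inequalities with rational coefficients, in finitely many unknown germs and their derivatives, has a solution in some Hardy field.

Fix a splitting, and consider the rational diffeomorphisms $\Phi_\infty:=(\rho,s)$ and $\Phi_0:=(1/\rho,s)$ of $\QQ$. Write $(t,y)$ for the new coordinates. Let $K_\infty$ be the image of the cone field $K$ under $\Phi_\infty$, and let $K_0$ be the image of $-K$ under $\Phi_0$. For $i\in\{0,\infty\}$, define
\[
\mathcal E_i:=\{(t,y,\sigma):(t,y)\in\Phi_i(\RR_*),\ (1,\sigma)\in K_i(t,y)\}.
\]

\begin{lemma}[Nonoscillating Obstructions]\label{lem:hardy}
Suppose that $\RR$, $\B_-$, and $\B_+$ are semialgebraic. The splitting has an obstructing path if and only if, for some $i\in\{0,\infty\}$, there is a germ $\varphi$ in a Hardy field containing the identity germ such that
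\begin{equation}\label{eq:germ}
(t,\varphi(t),\varphi'(t))\in\mathcal E_i\quad\text{for all large }t .
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{eq:germ} holds, then $t\mapsto\Phi_i^{-1}(t,\varphi(t))$ is an obstructing path, after time reversal if $i=0$.

Conversely, an obstructing path gives an index $i$ and a path $\gamma(\tau)=(t(\tau),y(\tau))$ in $S:=\Phi_i(\RR_*)$ with $\gamma'\in K_i(\gamma)\setminus\{0\}$ and $t(\tau)\to\infty$. The sets $S\cap\{T_1\le t\le T_2\}$ are compact for $T_1>0$, and $K_i$ has closed graph. For $q\in S$, the set
\[
M(q):=\{\sigma:(1,\sigma)\in K_i(q)\}
\]
is empty or a closed interval with endpoints $\sigma_1\le\sigma_2$, possibly infinite.

By cell decomposition, for large $T$ the set $S\cap\{t>T\}$ is a finite disjoint union of graphs of $C^1$ semialgebraic functions $\ell$ on $(T,\infty)$ and of open bands between consecutive graphs. On each band we may assume that $M$ is always empty or always nonempty. In the latter case we may assume that each $\sigma_j$ is $C^1$ or identically infinite. We enlarge $T$ so that each of the finitely many semialgebraic conditions on the graphs used below holds for all $t>T$ or for none. If $(1,\ell')\in K_i$ along some graph, take $\varphi=\ell$. Assume from now on that this is not the case.

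\textit{Step 1: The path eventually stays in one band.} Consider a graph $y=\ell(t)$. Suppose first that $-(1,\ell')\in K_i$ along it. If $\gamma$ met the graph at arbitrarily late times, it would meet it at two points with increasing $t$. Returning along the graph would give a closed path, contrary to Lemma~\ref{lem:ends}.

Otherwise, the convex set $K_i\setminus\{0\}$ misses the tangent line of the graph. Then $w_y-\ell'(t)w_t$ has a fixed nonzero sign on this set, the same for all $t>T$. Since $K_i$ has closed graph, this sign persists at nearby points of $S$. Thus $y-\ell(t)$ is strictly monotone along $\gamma$ near each of its zeros, always in the same direction. It has at most one zero once $t$ stays above $T$.

Hence $\gamma$ eventually stays in a band
\[
\Omega=\{t>T,\ \ell_1(t)<y<\ell_2(t)\}.
\]
On this band $M$ is nonempty, since otherwise $t'\le0$.

\textit{Step 2: Each side of the band repels or attracts.} We have $(1,\ell_1')\notin K_i$ on the lower side. By closedness, each point of that side has a neighborhood in which the distance from $\ell_1'(t)$ to $M(t,y)$ is at least some $\delta>0$. Choose the neighborhood so that its intersection with $\Omega$ is connected. Throughout this intersection, either
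\[
\sigma_1\ge\ell_1'+\delta\qquad\text{or}\qquad\sigma_2\le\ell_1'-\delta .
\]
The alternative that holds is locally constant along the side, and hence constant. Call the lower side \textit{repelling} in the first case and \textit{attracting} in the second. In the same way, the upper side is repelling if locally $\sigma_2\le\ell_2'-\delta$, and attracting if locally $\sigma_1\ge\ell_2'+\delta$.

If $\sigma_j$ is finite, consider in $\Omega$ the equation
\begin{equation}\label{eq:ode}
\varphi'=\sigma_j(t,\varphi).
\end{equation}
A maximal solution that ends at a finite $t^*$ leaves every compact subset of $\Omega$, and so tends to one of the two sides. That side must be attracting.

\textit{Step 3: Some solution of \eqref{eq:ode} exists for all large $t$.} Suppose that the lower side is repelling. Then $\sigma_1$ is finite. Every $w\in K_i$ satisfies $w_y\ge\sigma_1w_t$, since otherwise $(1,\sigma_1)+\epsilon w\in K_i$ would have slope below $\sigma_1$ for small $\epsilon>0$. Choose $\tau_0$ such that $\gamma(\tau)\in\Omega$ and $t(\tau)\ge t(\tau_0)$ for $\tau\ge\tau_0$. Let $\varphi$ solve \eqref{eq:ode} with $j=1$ through $\gamma(\tau_0)$.

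Suppose that $\varphi$ ends at $t^*<\infty$, necessarily on the upper side. Let $\tau^*$ be the first time after $\tau_0$ at which $t(\tau^*)=t^*$. On each compact subinterval of $[\tau_0,\tau^*)$, the function $e:=y-\varphi(t)$ satisfies
\[
e'\ge\bigl(\sigma_1(t,y)-\sigma_1(t,\varphi(t))\bigr)t'\ge-C|e|
\]
for some constant $C$. Since $e(\tau_0)=0$, we obtain $e\ge0$. Thus $y(\tau^*)\ge\ell_2(t^*)$, contradicting $\gamma(\tau^*)\in\Omega$. So $\varphi$ exists for all large $t$. The case of a repelling upper side is symmetric, with $j=2$.

If both sides attract, then $\sigma_1$ is finite and we use Wa\.zewski's shooting argument \cite{wazewski}. Consider the solutions with $j=1$ that start on a fixed vertical cross-section of $\Omega$. A solution passing sufficiently close to a point of either side reaches that side, because its vertical distance to the side decreases at rate at least $\delta$. By continuous dependence, the initial values leading to the two sides form two disjoint nonempty open sets. They cannot cover an interval, so some solution reaches neither side.

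\textit{Step 4: This solution lies in a Hardy field.} The argument is classical; compare \cite{rosenlicht}. Let $r$ be a semialgebraic germ. Its graph is eventually inside $\Omega$ or eventually outside. In the first case, $\sigma_j(t,r)-r'$ is eventually zero or eventually of one nonzero sign. If it is zero, uniqueness shows that $\varphi-r$ is eventually zero or eventually nonzero. If it is not, $\varphi$ crosses $r$ in only one direction, hence at most once for large $t$. In all cases $\varphi-r$ has an eventually constant sign.

If $\varphi$ is a semialgebraic germ, we are done. Otherwise, its graph eventually lies in one open cell of any semialgebraic cell decomposition of the plane. For each semialgebraic $\theta:\R^2\to\R$, the germ $\theta(t,\varphi(t))$ is then eventually $C^1$ and of constant sign. Its derivative $(\theta_t+\theta_y\sigma_j)(t,\varphi(t))$ has the same form. These germs constitute a Hardy field containing $t$ and $\varphi$. Finally, \eqref{eq:germ} holds because $\sigma_j\in M$.
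\end{proof}

\begin{theorem}[Decision and Effective Construction]\label{thm:decide}
Consider data as in Section~\ref{sec:prelim} in which $f,g,V,h$ are polynomials with rational coefficients and $U$ is described by finitely many polynomial inequalities with rational coefficients.
\begin{enumerate}
\item There is an algorithm that decides from these data whether a monotone composition exists.
\item If one exists, there is an algorithm that generates the terms of a series of $C^1$ semialgebraic functions converging, in $C^1$ on compact subsets of $\HH$, to a monotone composition.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Quantifier elimination gives descriptions of $\RR$ and $\B$. The set $\B$ has finitely many connected components, and these can be computed and described with rational coefficients. For each assignment of components to $\B_-$ and $\B_+$, both parts are closed. The remaining conditions for a splitting are first-order statements over the reals. We can therefore list all splittings.

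For each splitting, write $\mathcal E_0$ and $\mathcal E_\infty$ as finite unions of sets $\mathcal E$, each defined by a conjunction of polynomial equations and inequalities with rational coefficients. For each such $\mathcal E$, decide whether
\begin{equation}\label{eq:system}
\xi'=1,\qquad(\xi,\eta,\eta')\in\mathcal E
\end{equation}
has a solution in a Hardy field. A germ satisfying \eqref{eq:germ} solves one of these systems, since every polynomial in $(t,\varphi,\varphi')$ has an eventually constant sign. Conversely, a solution of \eqref{eq:system} has $\xi(t)=t+c$, and the curve $(\xi,\eta)$ gives an obstructing path as in Lemma~\ref{lem:hardy}. These finitely many tests thus decide whether the splitting has an obstructing path. Theorem~\ref{thm:main} proves 1).

2) Fix a splitting with no obstructing path. Call a $C^1$ function $E:\HH\to[0,1]$ a \textit{layer} if
\begin{itemize}
\item its graph is semialgebraic with rational coefficients;
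\item $E=0$ on $\{\rho\le r_1\}$ and $E=1$ on $\{\rho\ge r_2\}$ for some $0<r_1<r_2$;
\item $\nabla E(p)\cdot w\le0$ for $p\in\RR_*$ and $w\in K(p)\setminus\{0\}$.
\end{itemize}
We claim that for each integer $j\ge1$ there is a layer $E_j$ for which the last inequality is strict on $S_j:=\RR\cap\{1/j\le\rho\le j\}$. We also claim that there is a layer $D_j$ vanishing on $\{\rho\le j\}$.

Let $\hat F$ be given by statement 3) of Theorem~\ref{thm:main}. Take rational numbers $0<c<c'$ and $0<2r<r'$ such that, on $\RR$, we have $\hat F<c$ where $\rho\le2r$ and $\hat F>c'$ where $\rho\ge r'$. Approximate $(\hat F-c)/(c'-c)$ in $C^1$ on the compact set $S:=\RR\cap\{r\le\rho\le2r'\}$ by a polynomial $\Pi$ with rational coefficients. For a close enough approximation, $\Pi<0$ on $S\cap\{\rho\le2r\}$ and $\Pi>1$ on $S\cap\{\rho\ge r'\}$. By \eqref{eq:dual} and compactness, we can also ensure $\nabla\Pi(p)\cdot w<0$ for $p\in S$ and $w\in K(p)\setminus\{0\}$.

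Let $\chi(z):=3z^2-2z^3$ on $[0,1]$, extended by $0$ and $1$. With $\chi_1:=\chi(\rho/r-1)$ and $\chi_2:=\chi(\rho/r'-1)$, set
\[
E:=\chi_1(1-\chi_2)\chi(\Pi)+\chi_2 .
\]
Near each point of $\RR$ with $2r<\rho<r'$, we have $E=\chi(\Pi)$. Near every other point of $\RR$, $E$ is constant. Hence $E$ is a layer. To obtain $D_j$, choose $r=j$ first. To obtain $E_j$, first choose $c,c'$ with $c<\hat F<c'$ on $S_j$, and require also $0<\Pi<1$ there. Both orders of choice are possible by \eqref{eq:pd}. This proves the claims.

Whether a given formula defines a layer with the properties of $E_j$ or $D_j$ is decidable by quantifier elimination. Enumerating formulas therefore finds $E_j$ and $D_j$ in finite time, without knowledge of $\hat F$. In the same way, find a rational $\epsilon_j\in(0,2^{-j}]$ with $\epsilon_j|\nabla E_j|\le2^{-j}$ on $[-j,j]\times[1/j,j]$. Define
\begin{equation}
\boxed{F:=\sum_{j\ge1}(\epsilon_jE_j+D_j).}
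\end{equation}
The sum of the $D_j$ is locally finite, so the series converges in $C^1$ on compact sets. We have $F(p_0)=0$, and $F\to\infty$ as $\rho\to\infty$ because of the terms $D_j$. The terms $E_j$ give $\nabla F\cdot w<0$ on $K(p)\setminus\{0\}$ for all $p\in\RR_*$. In particular, $\nabla F\ne0$ on $\RR_*$. Since $F\ge0$ on $\HH$, it follows that $F>0$ on $\RR_*$. By \eqref{eq:pd} and \eqref{eq:dual}, $F$ is a monotone composition.
\end{proof}

A negative answer in Theorem~\ref{thm:decide} excludes all monotone compositions of class $C^1$. The theorem asserts termination only, and we make no claim of practical efficiency.

\subsection{A Closed-Form Construction}

Call $x\in\Int(\C)\setminus\{0\}$ a \textit{conflict state} if some $k\ge0$ fails at $x$, and let $\mathcal Z$ be the set of these states. When they stay away from the safety boundary, a smoothed maximum suffices. This is the patching idea of \cite{andrieu,liu}, here with a boundary layer whose width depends on $V$.

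\begin{proposition}[Compatible Pairs]\label{prop:compatible}
Suppose that no point with $h=0$ is a limit of conflict states. Then there is a smooth nonincreasing $r:(0,\infty)\to\R$ such that
\begin{equation}\label{eq:closed}
\boxed{W=V+\sqrt{1+(r(h)-V)_+^2}-1}
\end{equation}
is a CLBF. It equals $V$ near the origin, and the inequalities \eqref{eq:mono} hold on all of $\HH$. The hypothesis holds in each of the following cases.
\begin{enumerate}
\item Every $x$ with $h(x)=0$ admits $u\in U$ with $\dot V<0<\dot h$.
\item There are a continuous positive definite $\alpha$ and an extended class-$\mathcal K$ function $\alpha_h$ such that every $x\in\Int(\C)\setminus\{0\}$ admits $u\in U$ with $\dot V<-\alpha(|x|)$ and $\dot h>-\alpha_h(h(x))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define
\[
r_0(s):=\min\bigl\{1/s,\ \inf\{V(x):x\in\mathcal Z\cup\{0\},\,h(x)\le s\}\bigr\}.
\]
This function is nonincreasing. By the hypothesis and the compactness of the sublevel sets of $V$, it tends to $\infty$ as $s\to0$. Let $\omega$ be a smooth probability density supported in $(1,2)$, and put
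\[
r(s):=\int_1^2r_0(\lambda s)\omega(\lambda)\,d\lambda-1 .
\]
Then $r$ is smooth and nonincreasing, and $r_0(2s)-1\le r(s)\le r_0(s)-1$.

With $d:=(r(s)-v)_+$, the function $F$ in \eqref{eq:closed} satisfies
\[
F_v=1-\frac{d}{\sqrt{1+d^2}}>0,\qquad F_s=\frac{d\,r'(s)}{\sqrt{1+d^2}}\le0 .
\]
At each point of $\mathcal Z\cup\{0\}$ we have $r(h)\le V-1$, so $W=V$ nearby. At all other states no weight fails. Hence the decrease condition holds. Finally, $W(0)=0$ and $W\ge\max\{V,r(h)-1\}$, so $W$ is positive definite and proper.

In case 1), the input at a boundary point gives $\dot V<0<\dot h$ nearby, which excludes conflict states there. In case 2), suppose that $k_j$ fails at $x_j$ and $x_j\to x^*$ with $h(x^*)=0$. Inserting the compatible input into \eqref{eq:fail} gives $k_j\alpha_h(h(x_j))>\alpha(|x_j|)$, so $k_j\to\infty$. Choose $u^*\in U$ with $\dot h(x^*,u^*)>0$. Then $\dot V(x_j,u^*)-k_j\dot h(x_j,u^*)\to-\infty$, contradicting \eqref{eq:fail}.
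\end{proof}

Case 2) is the compatibility assumption of \cite[Prop.~2]{wk}. That result, which gives a multiplicative CLBF, also assumes that $h$ is bounded above, that $\int_0 d\tau/\alpha_h(\tau)$ diverges, and that $cV<\alpha(|x|)$ for some $c>0$. None of these is needed for \eqref{eq:closed}.

\section{Examples of Existence and Nonexistence}

This section treats two families with $U=\R$. The first has a sharp existence threshold among incompatible pairs. The second covers linear systems. In both, $\B$ is connected, so only $\B_+=\B$ and $\B_-=\B$ have to be examined.

We use one observation twice. Suppose that, for some $v^*>0$, all points of $\QQ$ near $(v^*,0)$ belong to $\RR_*$ and satisfy $b\le\bar k<\infty$. Then a short segment with direction $(-\bar k,-1)$ that ends at $(v^*,0)$ is an obstructing path. We call it a \textit{boundary segment}.

\begin{example}[A Sharp Threshold]
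For $\mu>9/16$, consider
\begin{equation}
\begin{aligned}
\dot x_1&=(1+x_1^2x_2^2)u,\\
\dot x_2&=x_2(x_1^2x_2^2-2-2x_1^4)-\mu x_1x_2^3u,
\end{aligned}
\end{equation}
with $V=x_1^2+x_2^2$ and $h=1-x_1^2$. We show that \textit{a monotone composition exists if and only if $\mu\le1$}.

Put $X:=x_1^2=1-s$, $Y:=x_2^2=v+s-1$, and $P:=XY$. Then $\RR=\{0\le X<1,\ Y\ge0\}$, $L_fh=0$, and
\begin{gather*}
L_fV=2Y(P-2-2X^2),\qquad L_gh=-2x_1(1+P),\\
L_gV=2x_1(1+P-\mu Y^2).
\end{gather*}
On $\mathcal N:=\{P\ge2+2X^2\}$ we have $X>0$, $Y\ge4$, and $Y\ge2X$. Hence $1+P\le9Y^2/16<\mu Y^2$ there. So $L_gV=0$ and $x\ne0$ imply $Y>0$ and $x\notin\mathcal N$, and thus $L_fV<0$. Therefore $V$ is a CLF. Since $L_gh\ne0$ where $h=0$, $h$ is a CBF.

By \eqref{eq:fail}, $\B$ is the graph of
\[
k_*:=\frac{\mu Y^2}{1+P}-1>0
\]
over the connected set $\mathcal N\cap\{X<1\}$. At boundary states with $Y>4$, we have $\dot V-k_*\dot h>0$ for all $u$. Every input with $\dot h\ge0$ therefore increases $V$ there.

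If $\B_+=\B$, there is a boundary segment at $(X,Y)=(1,5)$. It remains to consider $\B_-=\B$, for which $b=\infty$, and $a=k_*$ on $\mathcal N$.

Let $\mu>1$, and fix $P_0\ge\max\{4,1/(\mu-1)\}$. The curve $XY=P_0$, $0<X<1$, lies in $\mathcal N$ and satisfies
\[
dv/ds=Y^2/P_0-1\le k_* .
\]
It is a descent path with $v\to\infty$ as $s\to1$. By Theorem~\ref{thm:main}, no monotone composition exists.

For $\mu\le1$, take the positive definite and proper function
\begin{equation}
\boxed{W=\ln(1+x_2^2)+x_1^2x_2^2-2\ln(1-x_1^2).}
\end{equation}
Here $0<W_Y=X+1/(1+Y)<2$ and $W_X\ge Y+2$. Hence $F_v=W_Y>0$ and $F_s=W_Y-W_X<0$. On $\mathcal N$,
\[
1+\kappa_F=\frac{W_X}{W_Y}>\frac{Y}{X+1/Y}=\frac{Y^2}{1+P}\ge1+k_* .
\]
Thus $\kappa_F$ is admissible and $W$ is a CLBF.

\textit{At $\mu=1$, no monotone composition is semialgebraic.} We compare growth rates, as in \cite{ahmadi}. The curves $\ln Y+XY=\mathrm{const}$ satisfy $dv/ds=k_*$, so they are descent paths while $P\ge4$. The one starting at $(X,Y)=(1/2,Y_0)$, $Y_0>8$, reaches $P=4$ at $Y_1=Y_0e^{Y_0/2-4}$. Suppose that $F$ is semialgebraic. For some $N$ and all large $Y_0$, its value at the starting point is at most $Y_0^N$. The function $c\mapsto\min\{F(p):p\in\RR,\ v\ge c\}$ is semialgebraic and tends to $\infty$. After enlarging $N$, the value at the endpoint is therefore at least $Y_1^{1/N}$. For large $Y_0$, this contradicts the fact that $F$ is nonincreasing along descent paths.

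The separable weights of \cite[Sec.~IV-B]{wk} fail for every $\mu>9/16$. Suppose that a monotone composition has $\kappa_F=\kappa_1(v)\kappa_2(s)$, with both factors continuous and nonnegative on $(0,\infty)$. The inequality $\kappa_F>k_*$ along $P=4$ gives $\kappa_1(v)\ge cv^2$ for large $v$ and some $c>0$. Also, $\kappa_2(1/2)>0$ because $\kappa_F>0$ on $\mathcal N$. A characteristic starting at $s=1/2$ with large $v$ then escapes to infinity within $\RR$. Since $F$ is constant along it, \eqref{eq:pd} fails.
\hfill$\blacktriangle$
\end{example}

\begin{example}[Linear Systems]
Consider
\begin{equation}
\dot z=u,\qquad\dot y=Ay+dz,\qquad h=1+z,
\end{equation}
with $y\in\R^{n-1}$, $n\ge2$, and a quadratic CLF $V$. Let $Q:=V_y\cdot(Ay+dz)$. Since $\dot V-k\dot h=Q+(V_z-k)u$, the conflict states are the points with $z>-1$ of the cone
\[
\Gamma:=\{V_z>0,\ Q\ge0\},
\]
and the failing weight is $k=V_z$. We show that \textit{a monotone composition exists if and only if $z\ge0$ on $\Gamma$}. Sufficiency follows from Proposition~\ref{prop:compatible}.

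For necessity, note that $\Gamma$ contains the ray $\{V_y=0,\ z>0\}$, on which $zV_z=2V$. By the CLF property, $Q$ is negative definite on $\{V_z=0\}$. Hence $\Gamma\cap\{V_z=1\}$ is a point or a solid ellipsoid. Thus $\Gamma$ is convex and $\B$ is connected.

If $\B_-=\B$, the image of the ray satisfies $dv/ds=V_z\le a$. It is a descent path leaving $p_0$. Now let $\B_+=\B$, and suppose that $\Gamma$ meets $\{z<0\}$. Then $\Gamma$ has an interior point $x^*$ with $z=-1$. At this point $V_y\ne0$, since otherwise $zV_z=2V>0$. So $(V,h)$ maps every neighborhood of $x^*$ onto a neighborhood of $(V(x^*),0)$. Therefore $b$ is bounded near that point, and there is a boundary segment. Theorem~\ref{thm:main} proves the claim.

For instance, take $A=\operatorname{diag}(-1,-2)$, $d=(1,-1)$, and
\[
V=\tfrac12(z+5y_1-5y_2)^2+\tfrac12|y|^2 .
\]
On $\{V_z=0\}$ we have $Q=-y_1^2-2y_2^2-5(y_1-y_2)^2$, so $V$ is a CLF. At $z=-1$ and $y=(30,20)$, we find $V_z=49$ and $Q=250$. Hence no monotone composition exists. The system nevertheless has the CLBF $|y|^2+z-\ln(1+z)$, so the obstruction belongs to the pair $(V,h)$.
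\hfill$\blacktriangle$
\end{example}

\section{Conclusion}

We characterized the CLF--CBF pairs that admit a CLBF $F(V,h)$ with $F$ monotone away from $(0,h(0))$. Such an $F$ exists exactly when the inadmissible weights have a splitting with no obstructing path, and it can then be taken smooth. For polynomial data with rational coefficients, this condition is decidable and $F$ can be generated effectively. Compatibility is sufficient but not necessary, and some polynomial pairs require a nonseparable weight and a nonsemialgebraic $F$. Nonmonotone compositions and several barriers are not covered, because the proofs use the order of the scalar weights and the geometry of the plane.

\end{document}
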